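# The Cost of Contextual Recall: What Pretraining Loss Guarantees About Access to Stored Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can recall a fact when the text signals the relation, and still fail when the relation must be inferred from examples. Existing guarantees for the second ability, *contextual recall*, concern particular shallow models. We determine what follows from pretraining loss alone, for any architecture. We freeze the pretrained model, allow an arbitrary finetuned predictor around it, and count the forward passes needed per prediction, in the worst case over models of a given loss.

For every pretraining grammar that permits factual recall, we characterize this cost up to logarithmic factors. One finetuning subject and one demonstration attain the bound. For the Markov-chain grammar of Vasudeva et al. (2026), with length $S$, $e^{\lambda S}$ attribute types and excess loss $e^{-\eta S}$, the cost is $\exp(S\min\{\lambda,R(\eta)\}+o(S))$, where $R$ is the inverse of the sphere-packing exponent from channel coding. Beyond an explicit threshold on $\eta$, the cost drops to a constant, because the outputs of every such model must contain task vectors. Finally, adding a small fraction of very short sentences to the pretraining data makes the cost logarithmic at a small constant excess loss.

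## 1 Introduction

Much of in-context learning (ICL) draws on knowledge stored in a model's weights. To complete `[Kyoto, Japan. Lyon, France. Porto, ]`, a model must work out which relation the examples share, and then retrieve the matching fact about Porto. Vasudeva et al. (2026) call this *contextual recall*. In their controlled experiments, pretraining on sentences teaches the facts but does not give contextual recall. Finetuning on some subjects then gives it for the others.

They also find that two models with perfect factual recall can generalize very differently after finetuning. They leave open when pretraining produces knowledge that transfers, and how to improve it. We study the following form of that problem:

> *How much does successful pretraining guarantee about contextual recall, whatever the architecture? Which property of the pretraining data decides this?*

Existing analyses start from a memory designed to make the relation easy to identify. The theorem of Vasudeva et al. (2026) uses hand-built weights and assumes that finetuning covers every attribute value, so the relation can be read from a demonstrated attribute. Huang et al. (2026) use a frozen memory that already maps a subject and an attribute to their relation. Next-token prediction on subject–grammar–attribute sentences trains neither lookup directly. Without them, the evident method is to try every relation in turn. We determine when one can do better. (See Appendix A for related work.)

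**Contributions.** First, in Section 2, we define the cost of contextual recall as the number of calls to a frozen pretrained model. The finetuned part may have any size.

In Section 3.1, we give upper and lower bounds on this cost for arbitrary grammars. They match up to logarithmic factors in the number of calls and in the loss.

In Section 3.2, we compute the exact exponent for Markov-chain grammars and find a sharp threshold in the pretraining loss. Two models can make the same prediction on every factual prompt, and both have exponentially small excess loss, while one needs a constant number of calls and the other exponentially many.

In Section 3.3, we show that a small change to the pretraining data removes the exponential cost.

Finally, in Section 4, we describe the mechanism. The relation is encoded in the small probabilities that a model assigns to a subject's *other* attributes.

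## 2 Data Generation Process and Access Model

There are $M$ subjects $s_1,\dots,s_M$ and $L\ge2$ attribute types. A *table* gives subject $s_j$ an attribute token $a_j^\ell$ of each type $\ell$. We assume only that the $L$ attributes of each subject are distinct. Types may have disjoint or shared values.

A *grammar* is a family of distributions $P_1,\dots,P_L$ on a finite set $\mathcal G$ of strings.

**PT Sequences (Pretraining).** Draw $j$ and $\ell$ uniformly, draw $g\sim P_\ell$, and output $[s_j,g,a_j^\ell]$. Thus $p(g,a_j^\ell\mid s_j)=P_\ell(g)/L$. The smallest possible error of factual recall is
$$\beta=1-\frac1L\sum_g\max_\ell P_\ell(g).$$

**ICL Sequences (Evaluation).** Draw $\ell$ and $j_1,\dots,j_{N+1}$ independently and uniformly, with $N\ge1$. The input is $[s_{j_1},a_{j_1}^\ell,\dots,s_{j_N},a_{j_N}^\ell,s_{j_{N+1}}]$, and the target is $a_{j_{N+1}}^\ell$.

**Pretrained Model.** A model $q$ assigns probabilities $q(g,u\mid s_j)$, of total mass at most one, to the continuations of each subject. Its excess next-token loss, summed over the sentence, is
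$$\operatorname{exc}(q)=\mathbb E_j\,\mathrm{KL}\big(p(\cdot\mid s_j)\,\|\,q(\cdot\mid s_j)\big).$$
If training sequences concatenate several such sentences, the chain rule bounds $\operatorname{exc}(q)$ by the excess loss of the whole sequence. A *call* takes $(j,g)$ and returns $(q(g,u\mid s_j))_u$. For a transformer, this is one forward pass.

**Finetuning.** A *$(k,B,T)$-scheme* chooses $k$ finetuning subjects independently of the table. It sees all their attributes and may call the model on them without limit. It also receives $B$ bits that may depend arbitrarily on the whole table and model. It outputs a predictor that makes at most $T$ adaptive calls per ICL sequence, on any subjects. Schemes may be randomized, and their computation is unrestricted.

This covers prompt search, chain of thought, and training arbitrary layers around a frozen memory. It does not cover changing the weights inside that memory.

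For lower bounds we use a *random table*. Fix a set $\mathcal A_j$ of $L$ tokens for each subject, and let the rows be independent uniformly random orderings of these sets. Disjoint sets give the setting of Vasudeva et al. (2026) with $M$ values per type. Identical sets give fully shared values.

## 3 Main Results

### 3.1 Arbitrary Grammars

The cost depends on whether each string treats almost all types alike, up to a small error.

**Definition 1.** A set $A\subseteq[L]$ is *$(K,\varepsilon)$-flat* if $|A|\ge K$ and there are a baseline $c:\mathcal G\to[0,\infty)$ and lists $\mathcal L(g)\subseteq A$, each of size at most $|A|/K$, such that
$$\sum_{g:\ \ell\notin\mathcal L(g)}\Big(\sqrt{P_\ell(g)}-\sqrt{c(g)}\Big)^2\le\varepsilon\qquad\text{for every }\ell\in A.$$
For $\delta\in(0,1]$, let $\kappa_\delta(\varepsilon)$ be the largest integer $K$ for which disjoint $(K,\varepsilon)$-flat sets cover at least $\delta L$ types.

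This number depends only on the grammar, and $1\le\kappa_\delta(\varepsilon)\le L$.

**Theorem 1 (Informal).** *Fix any grammar, and let $\kappa=\kappa_\delta(\varepsilon)$.*

*(a) With one finetuning subject, one demonstration and $O(\kappa\ln^2L)$ calls, a scheme that does not know the grammar has error*
$$2\delta+O\big(\beta+\operatorname{exc}(q)\ln L/\varepsilon+1/L\big)$$
*for every table and every model $q$.*

*(b) For a random table, there is a model with excess loss $O(\varepsilon\ln L)$ on which every scheme with $T=o(\kappa)$ has error at least $\delta(1-o(1))$, provided $N\le\kappa$ and $N(k+N+B)=o(M)$.*

The nonasymptotic statement and its proof are in Appendix B. The condition $Nk=o(M)$ cannot be dropped. If a demonstration involves a finetuning subject, its type is known and only factual recall remains.

*Proof Sketch.* For (a), keep a set of candidate types and use their pointwise median as a baseline. A concave program then gives either a flat subset or a distribution of prompts that eliminates a third of the candidates. The model's outputs on one finetuning subject stand in for the unknown grammar. For (b), average the true probabilities over the unlisted types. This barely changes the loss, but each call now reveals only a $1/\kappa$ fraction of a subject's facts within a flat set.

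> **Finding 1:** One finetuning subject attains the optimal cost, up to logarithmic factors. In the worst case, more subjects do not help until the demonstrations are likely to contain one of them.

The same bounds hold if the model may be run only once per demonstration and once for the query (Remark 1). In that case $\kappa$ governs the number of *demonstrations* needed, although a single one determines the type.

### 3.2 Markov-Chain Grammars

We now take the grammar of Vasudeva et al. (2026). Each type has a transition matrix $\mathrm{TM}_\ell$ on $G$ tokens, with all rows drawn independently from $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. A string $g=(g_0,\dots,g_S)$ starts uniformly and makes $S$ transitions.

For $\theta\in[0,1]$, define
$$\Lambda(\theta)=\ln\frac{\Gamma(\alpha+\theta)}{\Gamma(\alpha)\,\alpha^\theta},\qquad R_\theta=\theta\Lambda'(\theta)-\Lambda(\theta),\qquad E_\theta=R_\theta-\Lambda'(\theta).$$
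Since $\Lambda$ is strictly convex, $R_\theta$ increases from $0$ to $I$ and $E_\theta$ decreases from $\eta_c$ to $0$, where
$$I=\psi(\alpha+1)-\ln\alpha,\qquad \eta_c=\ln\alpha-\psi(\alpha),$$
and $\psi$ is the digamma function. Define $R$ by $R(E_\theta)=R_\theta$, with $R(\eta)=0$ for $\eta\ge\eta_c$.

The curve $(R_\theta,E_\theta)$ is the sphere-packing curve of the channel from types to strings. For $\alpha=1$, the threshold $\eta_c$ is Euler's constant $0.577\ldots$.

We fix $\alpha>0$ and $0<\lambda<I$, and let
$$S\to\infty,\qquad G/S\to\infty,\qquad L=\lceil e^{\lambda S}\rceil.\tag{1}$$
In this regime, $\beta$ is exponentially small.

**Theorem 2 (Informal).** *Suppose $N(k+N+B)=o(M)$ and $N=e^{o(S)}$. Over models with excess loss at most $e^{-\eta S}$, the worst-case cost of contextual recall is as follows.*

| Regime | Calls per prediction |
|---|---|
| $R(\eta)\ge\lambda$ | $L^{1+o(1)}$, necessary and sufficient |
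| $0<R(\eta)<\lambda$ | $e^{SR(\eta)+o(S)}$, necessary and sufficient |
| $\eta>\eta_c$ | at most $2\lfloor 2\lambda/(\eta-\eta_c)\rfloor+2$ |

*The models in the lower bound make the Bayes-optimal prediction on every factual prompt $(s_j,g)$.*

The full statement and its proof are in Appendix C.

*Proof Sketch.* Fix a type. A fraction of about $e^{-SR_\theta}$ of all strings have likelihood at least $e^{S\Lambda'(\theta)}$ times uniform. The strings below this level carry probability about $e^{-SE_\theta}$ under the type. If the loss budget exceeds that probability, the model can ignore all of them, and finding a useful prompt takes about $e^{SR_\theta}$ attempts. If the budget is smaller, the model must be accurate near this level, and that many random prompts suffice.

> **Finding 2:** Reductions in pretraining loss that do not affect factual accuracy can take the cost of contextual recall from exponential to constant.

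### 3.3 Effect of the Data Distribution

Suppose first that every string contains a relation token naming its type. Then $[L]$ is $(L,0)$-flat: take $c=0$ and let $\mathcal L(g)$ contain the named type. Even the exact distribution $p$ then needs $\Omega(L)$ calls. Sometimes replacing the cue with type-independent text does not help, since the baseline absorbs that text. A *weak* cue does help.

**Theorem 3.** *Draw the chains as in Section 3.2, with $L\to\infty$ and $G/\ln L\to\infty$. Suppose that each type produces a single transition of its chain with probability $p_{\rm short}$, and has an arbitrary distribution on other strings otherwise. With probability $1-o(1)$ over the chains, a scheme with $k=B=0$, one demonstration and at most $C_\alpha\ln L$ calls has error at most*
$$\frac1L+C_\alpha\frac{\operatorname{exc}(q)}{p_{\rm short}}$$
*for every table and every model. The constant $C_\alpha$ depends only on $\alpha$.*

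> **Finding 3:** A fixed fraction of very short pretraining sentences guarantees logarithmic cost at a small constant excess loss, for every architecture.

## 4 Mechanistic Analysis

**Construction for Low Loss.** Draw prompts $g^1,\dots,g^m$ independently from the uniform distribution $\mu$ on a set of strings. Give each subject–token pair the vector
$$\boldsymbol v(s,u)=\Big(\sqrt{q(g^1,u\mid s)},\dots,\sqrt{q(g^m,u\mid s)}\Big).$$
Given a demonstration $(s,a)$ and a query subject $s'$, the *nearest-neighbor readout* returns
$$\arg\min_u\|\boldsymbol v(s',u)-\boldsymbol v(s,a)\|_2.$$
It makes $2m$ calls and has no trained parameters. When $q=p$, the vector $\boldsymbol v(s_j,a_j^\ell)$ depends on $\ell$ but not on $j$, so it is a task vector. The next result says when these vectors survive an imperfect fit.

**Proposition 1.** *Let $\rho,\tau>0$, and suppose that for all $\ell\ne\ell'$,*
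$$\mu\{g:\ P_\ell(g)\ge\tau\mu(g),\ \ P_{\ell'}(g)\le\tau\mu(g)/4\}\ge\rho.$$
*If $m\ge16\ln L/\rho$, the readout has error at most $1/L+864\operatorname{exc}(q)/(\rho\tau)$.*

*Proof Sketch.* The hypothesis separates the $L$ ideal vectors. Low loss keeps most actual vectors near their ideal positions, and each displaced vector can imitate only one type.

This readout gives Theorem 3 and the upper bounds in the last two regimes of Theorem 2.

**Construction for Higher Loss.** Take disjoint flat sets and their lists. Within each set $A$, and for each $g$, replace the numbers $P_\ell(g)$ with $\ell\in A\setminus\mathcal L(g)$ by their average. Leave all other entries unchanged, and call the result $\bar P_\ell(g)$. The *levelled model* is
$$q(g,a_j^\ell\mid s_j)=\bar P_\ell(g)/L.$$
In the Markov case, it is exact on a list of plausible answers and spreads the remaining mass evenly over the subject's other attributes.

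Pretraining loss does not constrain a model on other kinds of input. We may therefore let this model round any other input, such as a soft prompt, to a pair $(j,g)$ by a fixed rule. The lower bounds then cover those inputs too.

## 5 Discussion and Conclusion

We characterized what pretraining loss guarantees about contextual recall from a frozen model. Factual recall needs the grammar to identify the right type. Cheap contextual recall also needs the grammar to distinguish among the wrong types, and the loss to be low enough that the model must learn those distinctions. This gives one reason why equal factual accuracy need not mean equal transfer, and a change to the data that provably closes the gap.

The results have limits. The lower bounds are worst-case over models of a given loss, and they do not cover updates to the internal weights. A particular architecture may do better. The general scheme of Theorem 1 saves calls but is not computationally efficient, unlike the nearest-neighbor readout. We do not show that gradient descent finds either scheme. The exponential separations need many types, so they make no prediction for the eight-type experiments of Vasudeva et al. (2026). A natural next question is how close gradient-trained transformers come to the worst case.

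## A Related Work

**Factual and Contextual Recall.** Allen-Zhu and Li (2023) show experimentally that stored facts need not be extractable. Nichani et al. (2024) analyze storage in shallow transformers. Xu and Chen (2025) analyze extraction by a one-layer model finetuned on questions, and Bu et al. (2025) analyze ICL when the data admit task-vector arithmetic.

The closest works are Vasudeva et al. (2026), whose task and grammar we use, and Huang et al. (2026). Both analyze gradient-based finetuning from a constructed memory, which we do not. In exchange, we assume nothing about the memory except its loss, and we prove matching lower bounds.

**Pretraining Loss and Downstream Performance.** Saunshi et al. (2021) transfer low loss to classification tasks that can be phrased as sentence completion. Xie et al. (2022) and Wies et al. (2023) obtain ICL when prompts resemble pretraining documents. Here, ICL sequences have probability zero under pretraining. Chen et al. (2025) characterize Best-of-$N$ sampling through coverage. Our hard models already give the optimal answer on every factual prompt, so the obstacle is different. Liu et al. (2023) and Yang and Park (2026) show that similar pretraining performance can hide differences in transfer.

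**Task Vectors and Proof Techniques.** Hendel et al. (2023) find task vectors in activations, whereas ours lie in output probabilities. The readout is a language-model version of the method of Turney and Littman (2005), who solve analogies by comparing the frequencies of phrases joining two words. The value of small output probabilities is familiar from distillation (Hinton et al., 2015).

Our general upper bound is a robust, real-valued relative of the halving arguments of exact learning (Hegedűs, 1995). The lower bound adapts ideas from inversion with advice and salting (Yao, 1990; Dodis et al., 2017), and it removes advice by the multi-instance method (Impagliazzo and Kabanets, 2010; Chung et al., 2020). The link between list decoding and sphere packing is classical (Shannon et al., 1967).

## B Analysis for Arbitrary Grammars

We state the formal version of Theorem 1, followed by its proof. The letter $C$ denotes absolute constants.

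**Theorem 4.** *Fix a grammar, $\delta\in(0,1]$, $\varepsilon\in[0,1]$ and an integer $K\ge1$.*

*(a) If $\varepsilon>0$ and $K>\kappa_\delta(\varepsilon)$, there is a $(1,0,CK\ln^2L)$-scheme, which uses $K$ and $\varepsilon$ but not the distributions $P_\ell$, whose error with one demonstration is at most*
$$2\delta+C\Big(\beta+\frac{\operatorname{exc}(q)\ln L}{\varepsilon}+\frac1L\Big)$$
*for every table and every model.*

*(b) If $K\le\kappa_\delta(\varepsilon)$, take any disjoint $(K,\varepsilon)$-flat sets covering at least $\delta L$ types. Their levelled model has $\operatorname{exc}(q)\le2(2+\ln L)\varepsilon$. On a random table, every $(k,B,T)$-scheme, even one that knows the grammar, has expected error at least*
$$\delta\left(1-\frac{2(T+4)}K-\frac{10(N+1)}M\Big(k+N+\frac{B(T+N+1)}K\Big)\right).$$

**Notation.** For nonnegative functions on $\mathcal G$, let $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Put $f_{j,u}(g)=Lq(g,u\mid s_j)$. Let $P_{j,u}=P_\ell$ if $u=a_j^\ell$, and let $P_{j,u}=0$ if $u$ is not an attribute of $s_j$. Then
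$$h_j:=\frac1L\sum_uH(f_{j,u},P_{j,u})^2=\sum_{g,u}\Big(\sqrt{q(g,u\mid s_j)}-\sqrt{p(g,u\mid s_j)}\Big)^2.$$
The inequality $\ln z\ge2(1-z^{-1/2})$ and the bound $\sum q\le1$ give
$$\mathbb E_jh_j\le\operatorname{exc}(q).\tag{2}$$
For independent prompts $g^1,\dots,g^m$ from any distribution $\mu$, define the pseudometric $d$ by
$$d(f,f')^2=\frac1m\sum_{i=1}^m\frac{\big(\sqrt{f(g^i)}-\sqrt{f'(g^i)}\big)^2}{\mu(g^i)}.\qquad\text{Then }\ \mathbb E\,d(f,f')^2\le H(f,f')^2.\tag{3}$$
For $x:\mathcal G\to[0,\infty)$, define
$$\Delta_x(f,f')=\sum_g\min\Big\{x(g),\big(\sqrt{f(g)}-\sqrt{f'(g)}\big)^2\Big\}.$$
Its square root is also a pseudometric, being a Euclidean combination of truncated distances.

### B.1 Proof of the Upper Bound

We first suppose that the grammar is known. Write $h=\mathbb E_jh_j$. Assume that every disjoint family of $(K,\varepsilon)$-flat sets covers at most $\delta L$ types. We show that $CK\ln^2L$ calls give error at most
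$$\delta+C(\beta+h\ln L/\varepsilon+1/L).\tag{4}$$

**Candidate Types.** Partition $\mathcal G$ into Bayes decision regions $D_1,\dots,D_L$. Discard a maximal disjoint family of $(K,\varepsilon)$-flat sets, and every type with $P_\ell(D_\ell)<3/4$. This removes at most $(\delta+4\beta)L$ types. The remaining set $A_0$ has no $(K,\varepsilon)$-flat subset.

Every $A\subseteq A_0$ with $|A|\ge2$ has the following property.

> $(\ast)$ There is $x\ge0$ with $\sum_gx(g)\le2K\varepsilon$ such that, for each $\ell\in A$, at least $|A|/3$ types $\ell'\in A$ satisfy $\Delta_x(P_\ell,P_{\ell'})\ge\varepsilon/16$.

For $|A|\ge2K$, this is Lemma B.1. For $|A|<2K$, take $x=\varepsilon\sum_{\ell\in A}P_\ell$. Since $(\sqrt{P_\ell}-\sqrt{P_{\ell'}})^2\le P_\ell+P_{\ell'}$ and $\varepsilon\le1$, distinct types in $A$ satisfy
$$\Delta_x(P_\ell,P_{\ell'})\ge\varepsilon H(P_\ell,P_{\ell'})^2\ge\varepsilon\big(\sqrt{3/4}-\sqrt{1/4}\big)^2\ge\varepsilon/16.$$
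The middle inequality restricts the norm to $D_\ell$.

**Elimination.** Let $\ell$ be the true type and $f=f_{j_1,a_{j_1}^\ell}$. One call evaluates $f$ at any string. Start with $A=A_0$. In each round, take $x$ from $(\ast)$, put $X=\sum_gx(g)$ and $\mu=x/X$, and draw $m=\lceil768K\ln L\rceil$ fresh prompts from $\mu$. Keep the types $\ell'$ with $d(f,P_{\ell'})<\sqrt\varepsilon/12$. Stop when at most one type remains, or after $\lceil\log_{3/2}L\rceil$ rounds.

Condition on the past and suppose $\ell\in A$. By (3), the round discards $\ell$ with probability at most $144H(f,P_\ell)^2/\varepsilon$.

Now suppose $\Delta:=\Delta_x(P_\ell,P_{\ell'})\ge\varepsilon/16$. The variables
$$Y_i=\min\Big\{1,\ \big(\sqrt{P_\ell(g^i)}-\sqrt{P_{\ell'}(g^i)}\big)^2/x(g^i)\Big\}$$
are independent, lie in $[0,1]$, and have mean $\Delta/X\ge1/(32K)$. By the Chernoff bound, except with probability $e^{-m/(256K)}\le L^{-3}$,
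$$d(P_\ell,P_{\ell'})^2\ge\frac Xm\sum_iY_i\ge\frac\varepsilon{32}.$$
Since $1/\sqrt{32}>2/12$, the types $\ell$ and $\ell'$ cannot then both survive.

Thus, except with probability $144H(f,P_\ell)^2/\varepsilon+L^{-2}$, a round keeps $\ell$ and removes at least a third of $A$. Sum over rounds and average over $j_1$ and $\ell$. The procedure ends with $\{\ell\}$ except with probability $\delta+4\beta+C(h\ln L/\varepsilon+1/L)$.

**Recall.** If a single type $\hat\ell$ survives, draw $g\sim P_{\hat\ell}$ and output $\arg\max_uq(g,u\mid s_{j_2})$. Otherwise guess. By Lemma B.2, this step adds at most $4\beta+3h$ to the error. This proves (4).

**Unknown Grammar.** Choose one finetuning subject $j_0$ uniformly. Let $P'_\ell$ be $f_{j_0,a_{j_0}^\ell}$ normalized to have mass one, or any distribution if that function is zero. Normalizing a vector at most doubles its distance from a unit vector, so
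$$h_0:=\frac1L\sum_\ell H(P'_\ell,P_\ell)^2\le4h_{j_0}.$$
Run the procedure above with grammar $P'$ and parameters $(2K,\varepsilon/4)$. The law of ICL sequences does not involve the grammar, so (4) applies with all quantities computed for $P'$.

The triangle inequality gives $h'\le2h+2h_0$. Using the regions $D_\ell$ for $P'$ gives $\beta'\le2\beta+2h_0$.

Call $\ell$ *accurate* if $H(P'_\ell,P_\ell)^2\le\varepsilon/4$. At most $4h_0L/\varepsilon$ types are inaccurate. Suppose $A$ is $(2K,\varepsilon/4)$-flat for $P'$ and at least half of $A$ is accurate. By the triangle inequality, its accurate part is $(K,\varepsilon)$-flat for $P$, with the same baseline and the restricted lists.

In any disjoint family of flat sets for $P'$, the sets of this kind therefore cover at most $2\delta L$ types. The other sets cover at most $8h_0L/\varepsilon$. Apply (4) with $\delta'=2\delta+8h_0/\varepsilon$, average over $j_0$, and use (2). This proves (a). ∎

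**Remark 1.** Each elimination prompt may instead be run on a fresh demonstration. The observed square-root probabilities still form a vector in $\mathbb R^m$, and $d$ is a weighted Euclidean distance on such vectors. The expected squared distance to the true type is at most $\mathbb E_jH(f_{j,a_j^\ell},P_\ell)^2$, so the proof is unchanged. The matching lower bound is (b) with $T=N+1$.

### B.2 Proof of the Lower Bound

**Loss.** Levelling preserves total mass and ensures $p\le Lq$. Let nonnegative numbers $z_1,\dots,z_n$ have mean $\bar z$ and root mean square $z_*$. For any real $b$,
$$\sum_i(z_i-z_*)^2=2nz_*(z_*-\bar z)\le2n(z_*^2-\bar z^2)\le2\sum_i(z_i-b)^2.$$
Apply this to the values $\sqrt{P_\ell(g)}$ of the unlisted types in each flat set, with $b=\sqrt{c(g)}$. Summing gives $h_j\le2\varepsilon$.

Probability vectors with $p\le Vq$ satisfy $\mathrm{KL}(p\|q)\le(2+\ln V)\sum(\sqrt p-\sqrt q)^2$ (Yang and Barron, 1998, Lemma 4). This gives the stated loss.

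**Reduction to Reading Cells.** Condition on the test type lying in one flat set $A$, and put $n=|A|\ge K$. Reveal all table entries outside the columns $A$. The remaining parts of the rows are independent uniform orderings of known sets of $n$ tokens.

A call $(j,g)$ is determined by the cells $(j,\ell')$ with $\ell'\in\mathcal L(g)$. The predictor can therefore be simulated by reading at most $Q=Tn/K$ cells. Calls made during finetuning are determined by the $k$ known rows. We may assume $2(T+4)<K$, since the claim is otherwise trivial. Then $Q+4<n/2$.

Fix the finetuning randomness and an advice string $z$. Let $\mathrm{Acc}_z$ be the resulting accuracy, as a function of the table. Run $B+1$ independent tests in sequence on the same table, with fresh prediction randomness. Before a test, call a cell *exposed* if it lies in a finetuning row, was read earlier, or was a demonstration or target earlier. There are at most
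$$W=kn+B(Q+N+1)$$
exposed cells. Given the history, the unexposed parts of the rows are still independent and uniform.

**One Test.** Consider three events.

1. Two of the $N+1$ subjects coincide. This has probability at most $N(N+1)/(2M)$.
2. One of their rows has more than $n/4$ exposed cells. This has probability at most $4(N+1)W/(nM)$.
3. One of the cells $(j_i,\ell)$ is exposed. This has probability at most $(N+1)W/(nM)$.

Fix subjects that avoid the first two events. Define a reference experiment that does not involve $\ell$. Draw each demonstration token uniformly from the unexposed tokens of its row, and mark it used. Answer each read of a new cell with a uniform unused token of its row. The bound on $Q$ ensures that the demonstration rows do not run out.

For each $\ell$ that avoids the third event, the real test has the same law as this experiment until a cell in column $\ell$ is first requested. The reference experiment reads at most $Q$ columns. Averaged over $\ell$, such a request therefore has probability at most $Q/n$.

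If no such request occurs, the target is conditionally uniform on at least $n/4$ tokens. Hence, given any history, the test succeeds with probability at most
$$p_*=\frac{Q+4}n+\frac{5(N+1)}M\Big(N+\frac Wn\Big).$$

**Advice.** All $B+1$ tests succeed with probability $\mathbb E\,\mathrm{Acc}_z^{B+1}\le p_*^{B+1}$. Therefore
$$\mathbb E\max_z\mathrm{Acc}_z\le\Big(\sum_z\mathbb E\,\mathrm{Acc}_z^{B+1}\Big)^{1/(B+1)}\le2p_*.$$
Finally, $(Q+4)/n\le(T+4)/K$ and $W/n\le k+B(T+N+1)/K$. The test type lies in a flat set with probability at least $\delta$. This proves (b). ∎

### B.3 Proof of Proposition 1

Fix $\ell$. For each $\ell'\ne\ell$, at least $m\rho/2$ prompts fall in the set from the hypothesis, except with probability $e^{-m\rho/8}\le L^{-2}$. Each such prompt contributes at least $\tau/(4m)$ to both $d(P_\ell,P_{\ell'})^2$ and $d(P_\ell,0)^2$. So $\ell$ is $\sqrt{\rho\tau/8}$-isolated, in the sense of Lemma B.3, except with probability $1/L$. That lemma gives the claim. ∎

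### B.4 Helper Lemmas

**Lemma B.1.** *If $|A|\ge2K$ and $A$ has no $(K,\varepsilon)$-flat subset, then $(\ast)$ holds.*

*Proof.* Let $c(g)$ be a median of $(P_\ell(g))_{\ell\in A}$, and put $b_\ell(g)=(\sqrt{P_\ell(g)}-\sqrt{c(g)})^2$. Choose $x\ge0$ to maximize
$$\Phi(x)=\sum_{\ell\in A}\min\{\varepsilon,\Delta_x(P_\ell,c)\}-\frac{|A|}{2K}\sum_gx(g).$$
A maximizer exists because $\Phi$ is continuous and tends to $-\infty$. Since $\Phi(x)\ge\Phi(0)=0$, we have $\sum_gx(g)\le2K\varepsilon$.

Let $A'=\{\ell\in A:\Delta_x(P_\ell,c)<\varepsilon\}$ and $\mathcal L(g)=\{\ell\in A':b_\ell(g)>x(g)\}$. Increasing $x(g)$ raises the first sum at rate $|\mathcal L(g)|$. Optimality gives $|\mathcal L(g)|\le|A|/(2K)$. Also, for $\ell\in A'$,
$$\sum_{g:\ \ell\notin\mathcal L(g)}b_\ell(g)\le\Delta_x(P_\ell,c)<\varepsilon.$$
If $|A'|\ge|A|/2$, then $A'$ would be $(K,\varepsilon)$-flat. So more than half of the types $\ell'\in A$ satisfy $\Delta_x(P_{\ell'},c)\ge\varepsilon$.

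Fix $\ell\in A$. If $\Delta_x(P_\ell,c)\le\varepsilon/4$, the triangle inequality for $\sqrt{\Delta_x}$ gives $\Delta_x(P_\ell,P_{\ell'})\ge\varepsilon/4$ for all those types.

Otherwise, put $y(g)=\min\{x(g),b_\ell(g)\}$ and $Y=\sum_gy(g)>\varepsilon/4$. Let $Y_{\ell'}$ be the sum of $y(g)$ over the strings for which $c(g)$ lies weakly between $P_\ell(g)$ and $P_{\ell'}(g)$. Then $\Delta_x(P_\ell,P_{\ell'})\ge Y_{\ell'}$. By the median property, $Y_{\ell'}$ has average at least $Y/2$ over $A$. Since $Y_{\ell'}\le Y$, at least a third of the types have $Y_{\ell'}\ge Y/4>\varepsilon/16$. ∎

**Lemma B.2.** *For fixed $j$, uniform $\ell$ and $g\sim P_\ell$, the prediction $\arg\max_uq(g,u\mid s_j)$ has error at most $4\beta+3h_j$.*

*Proof.* Omit $s_j$ from the notation. For each $g$, let $u_*$ maximize $p(g,\cdot)$, let $\hat u$ maximize $q(g,\cdot)$, and put $e(g,u)=|\sqrt{p(g,u)}-\sqrt{q(g,u)}|$. Then
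$$\sqrt{p(g,u_*)}\le\sqrt{p(g,\hat u)}+e(g,u_*)+e(g,\hat u).$$
Square this and sum over the strings with $\hat u\ne u_*$. On these strings $\sum p(g,\hat u)\le\beta$, so $\sum p(g,u_*)\le3\beta+3h_j$. The error exceeds $\beta$ by at most this last sum. ∎

**Lemma B.3.** *Call $\ell$ $r$-isolated if $d(P_\ell,0)\ge r$ and $d(P_\ell,P_{\ell'})\ge r$ for all $\ell'\ne\ell$. For any $r>0$, the nearest-neighbor readout has error at most*
$$\Pr(\ell\text{ is not }r\text{-isolated})+108\operatorname{exc}(q)/r^2.$$

*Proof.* Since $\mu$ is uniform, the readout minimizes $d$. Call a token $u$ *faulty* for subject $j$ if $d(f_{j,u},P_{j,u})\ge r/6$. By (2) and (3), a uniform subject has at most $36L\operatorname{exc}(q)/r^2$ faulty tokens in expectation.

Fix the prompts and the two subjects. Suppose $\ell$ is isolated and neither subject's type-$\ell$ attribute is faulty. The correct token is then at distance less than $r/3$ from the demonstration. So the output $u$ satisfies $d(f_{j_2,u},P_\ell)<r/2$. If $u$ is wrong, isolation forces it to be faulty for $j_2$. Moreover, one token can be at distance less than $r/2$ from at most one isolated type.

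The number of isolated types on which the readout errs is thus at most the number of faulty tokens of $j_1$ plus twice that of $j_2$. Divide by $L$ and take expectations. ∎

## C Analysis for Markov-Chain Grammars

We state the formal version of Theorem 2, followed by its proof.

**Theorem 5.** *Assume (1), fix $\eta>0$, and put $t_*=\min\{\lambda,R(\eta)\}$. Each of the following holds with probability $1-o(1)$ over the chains.*

*(a) The Bayes error $\beta$ is exponentially small in $S$.*

*(b) Fix $0<t<t_*$. For a random table, there is a model with $\operatorname{exc}(q)\le e^{-\eta S}$ and Bayes-optimal factual predictions on which every scheme with $T,N\le e^{tS}$ and $N(k+N+B)=o(M)$ has expected accuracy $o(1)$.*

*(c) Fix $t>t_*$. A scheme with $k\le1$, $B=0$, one demonstration and $T\le e^{tS}$ has error $o(1)$.*

*(d) If $\eta>\eta_c$, the nearest-neighbor readout with $m=\lfloor2\lambda/(\eta-\eta_c)\rfloor+1$ uniform prompts has error $o(1)$.*

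*Parts (c) and (d) hold uniformly over all tables and all models with $\operatorname{exc}(q)\le e^{-\eta S}$.*

**Notation.** Let $\mu$ be uniform on $[G]^{S+1}$, and put
$$W_\ell(g)=\frac{P_\ell(g)}{\mu(g)}=\prod_{i=1}^SG\,\mathrm{TM}_\ell(g_{i-1},g_i).$$
Write $\mathrm{TM}_\ell(x,y)=w_\ell(x,y)/\sum_{y'}w_\ell(x,y')$. Here the $w_\ell(x,y)$ are independent copies of a Gamma variable $w$ with shape and rate $\alpha$. Thus $\mathbb Ew^\theta=e^{\Lambda(\theta)}$ and $\mathbb E\ln w=-\eta_c$.

### C.1 Proof of Theorem 5

**Part (a).** Since $\lambda<I$, there is $\theta\in(0,1)$ with $R_\theta>\lambda$. Apply Lemma C.2 with $n=J=1$ and $\zeta<E_\theta$. Under $P_\ell$, the list equals $\{\ell\}$ except with exponentially small probability.

**Part (b).** Choose $t'\in(t,t_*)$ and $\theta\in(0,1)$ with $R_\theta>t'$ and $E_\theta>\eta$. Put $K=\lceil e^{t'S}\rceil$ and $J=\lfloor L/K\rfloor-1$, so that $J=e^{(\lambda-t')S+o(S)}$.

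Take the lists $\mathcal L_0(g)$ from Lemma C.2. Let $\mathcal L(g)$ consist of the most likely type, together with $\mathcal L_0(g)$ if $|\mathcal L_0(g)|\le J$. Then $|\mathcal L(g)|\le L/K$, and for every $\ell$,
$$P_\ell(\ell\notin\mathcal L(g))\le e^{-S(E_\theta-\zeta)}+e^{-nS(R_\theta-t')+o(S)}.$$
For small fixed $\zeta$ and large fixed $n$, this is at most $e^{-\eta'S}$ for some $\eta'>\eta$. Hence $[L]$ is $(K,e^{-\eta'S})$-flat with baseline zero.

Apply Theorem 4(b) with $\delta=1$. The excess loss is at most $2(2+\ln L)e^{-\eta'S}\le e^{-\eta S}$ for large $S$. Since $T,N=o(K)$, the accuracy is $o(1)$. The most likely type is almost surely unique, and it is always listed, so levelling preserves every factual prediction.

**Part (c).** If $t>\lambda$, apply Theorem 4(a) with $K=L+1$, $\varepsilon=1$ and $\delta=1/L$, and use part (a).

Otherwise $t>R(\eta)$. Choose $\theta\in(0,1)$ with $R_\theta<t$ and $E_\theta<\eta$. Then choose $\zeta>0$ such that
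$$R_\theta+2\zeta<t,\qquad E_\theta+3\zeta<\eta,\qquad2\zeta<\Lambda'(\theta)-\Lambda'(0).$$
For $\ell\ne\ell'$, consider the event
$$F=\big\{|S^{-1}\ln W_\ell-\Lambda'(\theta)|\le\zeta,\ \ S^{-1}\ln W_{\ell'}\le\Lambda'(0)+\zeta\big\}$$
and the tilted distribution $\nu\propto W_\ell^\theta\mu$. For small fixed $\phi>0$, equation (6) of Lemma C.1 gives
$$\mathbb E_\nu W_\ell^{\pm\phi}=e^{S(\Lambda(\theta\pm\phi)-\Lambda(\theta))+o(S)},\qquad\mathbb E_\nu W_{\ell'}^{\phi}=e^{S\Lambda(\phi)+o(S)}.$$
By Markov's inequality, each of the three tails excluded by $F$ has $\nu$-probability at most $\exp(S(-\phi\zeta+O(\phi^2))+o(S))$. So $\nu(F)\ge1/2$ for large $S$, uniformly over pairs. Undoing the tilt,
$$\mu(F)\ge\tfrac12e^{-\theta S(\Lambda'(\theta)+\zeta)}\,\mathbb E_\mu W_\ell^\theta\ge e^{-S(R_\theta+2\zeta)}=:\rho.$$
On $F$ we have $W_\ell\ge\tau:=e^{S(\Lambda'(\theta)-\zeta)}$ and $W_{\ell'}\le\tau/4$. Also $\rho\tau=e^{-S(E_\theta+3\zeta)}$. Proposition 1 gives error $o(1)$ with $2\lceil16\ln L/\rho\rceil\le e^{tS}$ calls.

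**Part (d).** Choose $\zeta>0$ with $m(\eta-\eta_c-2\zeta)>2\lambda$, and set $r=e^{-(\eta-\zeta)S/2}$. Then $\operatorname{exc}(q)/r^2\to0$. By Lemma B.3 and Markov's inequality over the chains, it suffices to show that a fixed type $\ell$ is $r$-isolated with probability $1-o(1)$ over both chains and prompts.

First we bound $W_\ell$ from below. For a uniform string, let $n_e$ count the uses of transition $e$. Given the string, $\sum_en_e\ln w_\ell(e)$ has mean $-\eta_cS$ and variance $\operatorname{Var}(\ln w)\sum_en_e^2$. Also $\mathbb E\sum_en_e^2\le S+S^2/G=o(S^2)$. By Chebyshev's inequality and (5), with probability $1-o(1)$,
$$W_\ell(g^i)\ge e^{-(\eta_c+\zeta)S}\quad\text{for all }i\le m.$$
This implies $d(P_\ell,0)\ge r$.

Next, except with probability $m^2S/G=o(1)$, each token $g^i_{S-1}$ occurs exactly once among positions $0,\dots,S-1$ of the $m$ prompts. Condition on the prompts and on chain $\ell$, and assume both events.

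Fix $\ell'\ne\ell$. If $d(P_\ell,P_{\ell'})<r$, then for every $i$,
$$\Big|\sqrt{W_{\ell'}(g^i)/W_\ell(g^i)}-1\Big|\le\xi:=\sqrt m\,e^{-(\eta-\eta_c-2\zeta)S/2}.$$
For large $S$, this confines $\ln W_{\ell'}(g^i)$ to a fixed interval of length at most $5\xi$.

Condition also on all rows of chain $\ell'$ except the $m$ rows indexed by the tokens $g^i_{S-1}$. Each $\ln W_{\ell'}(g^i)$ is then a constant plus an independent copy of $\ln Z$, where $Z/G\sim\mathrm{Beta}(\alpha,G\alpha-\alpha)$. For large $G$, the density of $\ln Z$ at $\ln z$ is
$$\frac{\Gamma(G\alpha)}{\Gamma(\alpha)\Gamma(G\alpha-\alpha)}\Big(\frac zG\Big)^\alpha\Big(1-\frac zG\Big)^{G\alpha-\alpha-1}\le\frac{(\alpha z)^\alpha e^{-\alpha z/2}}{\Gamma(\alpha)}\le C_\alpha.$$
A union bound over $\ell'$ gives failure probability at most $L(5C_\alpha\xi)^m=o(1)$. ∎

### C.2 Proof of Theorem 3

Apply Lemma C.1 to the functions $w$ and $\mathbf 1\{w\ge2,\ w'\le1/8\}$. With probability $1-o(1)$, every row mean of the weights lies in $[1/2,2]$. Moreover, for all $\ell\ne\ell'$, at least a fraction $c_\alpha>0$ of the transitions have $w_\ell\ge2$ and $w_{\ell'}\le1/8$. On these transitions, $G\,\mathrm{TM}_\ell\ge1$ and $G\,\mathrm{TM}_{\ell'}\le1/4$.

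Let $\mu$ now be uniform on two-token strings. For these strings, $P_\ell(g)=p_{\rm short}\,\mu(g)\,G\,\mathrm{TM}_\ell(g_0,g_1)$. Proposition 1 applies with $\rho=c_\alpha$ and $\tau=p_{\rm short}$. ∎

### C.3 Helper Lemmas

**Lemma C.1.** *Suppose $G/\ln L\to\infty$. Fix a nonnegative function $F$ of $n$ variables with $F(w_1,\dots,w_n)=O(1+\sum_iw_i)$. Let $\bar F>0$ be its mean on independent copies of $w$. With probability $1-o(1)$, uniformly over $x$ and distinct $\ell_1,\dots,\ell_n$,*
$$\frac1G\sum_yF\big(w_{\ell_1}(x,y),\dots,w_{\ell_n}(x,y)\big)=\bar F+o(1).$$
*Consequently, the product of $F$ over the $S$ transitions of a uniform string has expectation $\bar F^Se^{o(S)}$. Also, uniformly over $g$ and $\ell\ne\ell'$,*
$$W_\ell(g)=e^{o(S)}\prod_{i=1}^Sw_\ell(g_{i-1},g_i),\tag{5}$$
$$\mathbb E_\mu\big[W_\ell^\theta W_{\ell'}^\phi\big]=e^{S(\Lambda(\theta)+\Lambda(\phi))+o(S)}\quad\text{for fixed }\theta,\phi\ge0\text{ with }\theta+\phi\le1.\tag{6}$$

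*Proof.* The summands are independent and have a finite exponential moment. A deviation of any fixed size therefore has probability at most $2e^{-cG}$ for some $c>0$. A union bound over at most $GL^n$ choices proves the first claim. The product formula follows by summing out $g_S,g_{S-1},\dots,g_1$ in that order.

Taking $F=w$ gives (5). Taking $F=w^\theta(w')^\phi\le1+w+w'$ and using (5) gives (6). ∎

**Lemma C.2.** *Assume (1). Fix $\theta\in(0,1)$, $\zeta>0$ and an integer $n\ge1$. With probability $1-o(1)$, there are lists $\mathcal L_0(g)\subseteq[L]$ such that, for every $\ell$ and every integer $J\ge n$,*
$$P_\ell(\ell\notin\mathcal L_0(g))\le e^{-S(E_\theta-\zeta)},\qquad P_\ell\big(|\mathcal L_0(g)\setminus\{\ell\}|\ge J\big)\le\Big(\frac{nL}J\Big)^ne^{-nSR_\theta+o(S)}.$$

*Proof.* For $b\ge1$, we have $w\min(w,b)^{\theta-1}\le1+w$. By dominated convergence, we can fix $b$ so that this function has mean at most $e^{\Lambda(\theta)+\zeta/2}$. Define
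$$Y_\ell(g)=\prod_{i=1}^S\min\{w_\ell(g_{i-1},g_i),b\},\qquad\tau=e^{S\Lambda'(\theta)},\qquad\mathcal L_0(g)=\{\ell:Y_\ell(g)>\tau\}.$$
By Lemma C.1,
$$P_\ell(Y_\ell\le\tau)\le\tau^{1-\theta}\,\mathbb E_\mu\big[W_\ell Y_\ell^{\theta-1}\big]\le e^{-S(E_\theta-\zeta/2)+o(S)}.$$
This proves the first bound.

For distinct types $\ell_1,\dots,\ell_n$ other than $\ell$, apply Lemma C.1 to $w_0\prod_{i=1}^n\min(w_i,b)^\theta$. Its mean is at most $e^{n\Lambda(\theta)}$, so
$$P_\ell\big(\ell_1,\dots,\ell_n\in\mathcal L_0(g)\big)\le\tau^{-n\theta}\,\mathbb E_\mu\Big[W_\ell\prod_{i=1}^nY_{\ell_i}^\theta\Big]\le e^{-nSR_\theta+o(S)}.$$
There are at most $L^n$ such sets of types. A list with $J$ types other than $\ell$ contains at least $\binom Jn\ge(J/n)^n$ of them. Markov's inequality gives the second bound. ∎
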